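# A SHORT PROOF THAT THE NEWTON AND GRADIENT MAPPINGS ARE QUASI-NONEXPANSIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Măruşter proved that the Newton mapping $x-J(x)^{-1}F(x)$ and, for suitable $\lambda>0$, the gradient mapping $x-\lambda J(x)^TF(x)$ are quasi-nonexpansive in an explicit ball about a zero of $F$, given bounds on the inverse Jacobian and the second derivatives. We deduce both statements from one estimate for the entries of a matrix. The proof needs only a Lipschitz Jacobian with bounded inverse, and it uses the same condition on the radius for both methods. It also gives contraction factors, so convergence follows without a compactness argument.

*Subject classification.* Primary 65H10.

*Key words and phrases.* Quasi-nonexpansivity, averaged Jacobian, Newton method, gradient method.

**Introduction.** A mapping $T$ with fixed point $\xi$ is called *quasi-nonexpansive* in a ball $D$ centred at $\xi$ if $\|Tx-\xi\|<\|x-\xi\|$ for every $x\in D$ other than $\xi$. St. Măruşter [3, Theorems 2 and 3] established this property for the Newton mapping in the maximum norm and for the gradient mapping in the Euclidean norm. His argument quotes a second-order remainder theorem for vector functions in the first norm and then transfers the estimate to the second. Convergence of the iterates is obtained from a generalisation of a theorem of Tricomi, proved by compactness.

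This note dispenses with all three steps. We compare the Jacobian at $x$ with its average over the segment from $x$ to $\xi$. The comparison is made entry by entry, so it serves both norms at once. The Newton statement then takes one line, and the gradient statement takes one completed square.

The ingredients are classical. Averaging the Jacobian is a standard device; see J. M. Ortega and W. C. Rheinboldt [4, §3.2] and, for gradient descent, S. Oymak and M. Soltanolkotabi [5]. For the Newton method alone, our argument is a form of the usual Mysovskii-type estimate, which P. Deuflhard and F. A. Potra [1] give in affine invariant form. The closing algebra for both methods is essentially that of [3], and the same expansion of the squared error is used by M. Hanke, A. Neubauer and O. Scherzer [2] for the Landweber iteration. The simplification lies in the common estimate that precedes this algebra, and in keeping its constant to the end.

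**The averaged Jacobian.** Let $\|\cdot\|$ be either the maximum norm or the Euclidean norm on $\mathbf R^n$. The same symbol denotes the induced matrix norm. In both cases an $n\times n$ matrix $A=[a_{ij}]$ satisfies

$$\|A\|\le n\max_{i,j}|a_{ij}|, \tag{1}$$

since $\|A\|=\max_i\sum_j|a_{ij}|$ in the first case and $\|A\|\le(\sum_{i,j}a_{ij}^2)^{1/2}$ in the second.

Let $D=\{x:\|x-\xi\|\le r\}$, where $r>0$. Let $F=(f_1,\dots,f_n)\colon D\to\mathbf R^n$ be continuously differentiable, with $F(\xi)=0$ and Jacobian $J(x)=[J_{ij}(x)]$. Our hypotheses are:

(i) $J(x)$ is invertible and $\|J(x)^{-1}\|\le B$ for all $x\in D$;

(ii) $|J_{ij}(x)-J_{ij}(y)|\le C\|x-y\|$ for all $x,y\in D$ and all $i,j$;

(iii) $q=\tfrac12\,nrBC<1$.

THEOREM 1. *Assume* (i)–(iii), *in either norm. For each $x\in D$ there is a matrix $E$ such that*

$$F(x)=(J(x)-E)(x-\xi),\qquad \|E\|\le q/B. \tag{2}$$

PROOF. Put $e=x-\xi$ and

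$$E=\int_0^1\bigl(J(x)-J(x-te)\bigr)\,dt.$$

The identity in (2) holds because $\int_0^1J(x-te)e\,dt=F(x)-F(\xi)=F(x)$. By (ii), each entry of $E$ has modulus at most $\int_0^1Crt\,dt=Cr/2$. Hence $\|E\|\le nCr/2=q/B$ by (1). ∎

REMARK. The hypotheses of Theorems 2 and 3 of [3] imply ours. Both theorems assume (i). In place of (ii), they require $F$ to be twice continuously differentiable, with

$$\sum_{k=1}^n\left|\frac{\partial^2f_i(x)}{\partial x^{(j)}\partial x^{(k)}}\right|\le C\qquad(x\in D;\ i,j=1,\dots,n), \tag{3}$$

where the $x^{(k)}$ are the coordinates of $x$. The scalar mean value theorem then gives

$$|J_{ij}(x)-J_{ij}(y)|\le C\max_k|x^{(k)}-y^{(k)}|\le C\|x-y\|,$$

which is (ii) in either norm. The condition on the radius in [3] is $nrBC<2$ for the Newton method and $n^{3/2}rBC<2$ for the gradient method, and each implies (iii).

**The Newton method.** Write $Nx=x-J(x)^{-1}F(x)$.

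THEOREM 2. *Assume* (i)–(iii), *in either norm. Then*

$$\|Nx-\xi\|\le q\|x-\xi\|\qquad(x\in D).$$

*In particular, $N$ is quasi-nonexpansive in $D$.*

PROOF. By (2), $Nx-\xi=J(x)^{-1}E(x-\xi)$, and $\|J(x)^{-1}E\|\le B\cdot q/B=q$. ∎

COROLLARY 1. *Under* (i)–(iii), *$F$ has no zero in $D$ except $\xi$. For every $x_0\in D$, the iterates $x_{k+1}=Nx_k$ remain in $D$ and satisfy $\|x_k-\xi\|\le q^k\|x_0-\xi\|$.*

The estimate follows by induction. Any zero of $F$ in $D$ generates a constant sequence, and so it equals $\xi$. If only (i) and (ii) are assumed, then (iii) holds after $r$ is decreased, and the iterates converge from every $x_0$ near enough to $\xi$.

In the maximum norm, condition (iii) cannot be relaxed in Theorem 2 in any dimension, even under (3). To see this, take $\xi=0$, $r=1$ and

$$f_i(x)=3x^{(i)}-\frac1n\sum_{j=1}^n\bigl(x^{(j)}\bigr)^2 .$$

Then (3) holds with $C=2/n$. In $D$ we have $\|J(x)-3I\|\le2$, so $\|J(x)v\|\ge\|v\|$ for all $v$, and (i) holds with $B=1$. Thus $q=1$. At $u=(1,\dots,1)$ we find $F(u)=2u$ and $J(u)u=u$. Therefore $Nu=-u$, which is as far from $\xi$ as $u$ is.

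**The gradient method.** In this section the norm is Euclidean and $\langle\cdot,\cdot\rangle$ is the inner product. Write $Gx=x-\lambda J(x)^TF(x)$.

THEOREM 3. *Assume* (i)–(iii) *in the Euclidean norm, and let $0<\lambda\le1/\max_{x\in D}\|J(x)\|^2$. Then*

$$\|Gx-\xi\|^2\le\kappa\,\|x-\xi\|^2\quad(x\in D),\qquad\text{where }\ \kappa=1-\frac{\lambda(1-q^2)}{B^2}<1 .$$

*In particular, $G$ is quasi-nonexpansive in $D$.*

PROOF. Put $e=x-\xi$, $J=J(x)$ and $F=F(x)$. Since $\lambda\|J^T\|^2=\lambda\|J\|^2\le1$,

$$
\begin{aligned}
\|Gx-\xi\|^2-\|e\|^2&=\lambda^2\|J^TF\|^2-2\lambda\langle F,Je\rangle\\
&\le\lambda\bigl(\|F\|^2-2\langle F,Je\rangle\bigr)
=\lambda\bigl(\|F-Je\|^2-\|Je\|^2\bigr).
\end{aligned}
$$

Here $\|F-Je\|\le q\|e\|/B$ by (2), and $\|Je\|\ge\|e\|/B$ by (i). The last expression is therefore at most $\lambda(q^2-1)\|e\|^2/B^2$. ∎

Induction now gives the convergence of the method.

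COROLLARY 2. *Under the hypotheses of Theorem* 3, *for every $x_0\in D$ the iterates $x_{k+1}=Gx_k$ remain in $D$ and satisfy $\|x_k-\xi\|^2\le\kappa^k\|x_0-\xi\|^2$. Hence they converge to $\xi$, the only zero of $F$ in $D$.*

REMARK. The Frobenius norm $(\sum a_{ij}^2)^{1/2}$ is also admitted in [3] for (i) and for the bound on $\lambda$. It dominates the induced norm, so this choice only strengthens the hypotheses, and Theorem 3 covers it.

REMARK. Under the second-derivative hypothesis (3), the Euclidean condition $n^{3/2}rBC<2$ of [3] can be weakened further, to $\sqrt n\,rBC<2$. The Hessian of $f_i$ is symmetric and has absolute row sums at most $C$. Its eigenvalues therefore lie in $[-C,C]$, and its induced Euclidean norm is at most $C$. Thus each row of $J$ is a $C$-Lipschitz vector function, and each row of $E$ has length at most $Cr/2$. It follows that $\|E\|\le\sqrt n\,Cr/2$. So (2) holds with $q=\tfrac12\sqrt n\,rBC$, and the proofs of Theorems 2 and 3 apply unchanged.
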